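\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{example}[thm]{Example}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}

\newcommand{\del}{\mathrm{del}}
\newcommand{\dS}{\mathrm{dS}_b}
\newcommand{\des}{\operatorname{des}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Asymptotically Perfect Codes\\ for a Long Burst of Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers codes of length $n$ over a fixed alphabet of size $q\ge 2$
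that correct one burst of exactly $b$ consecutive deletions,
where $b/(\log n)^4\to\infty$ and $b/n\to 0$.
In this range, codes are constructed whose disjoint deletion spheres cover
all but a vanishing fraction of the words of length $n-b$.
Consequently Levenshtein's sphere-packing bound is asymptotically attained,
including its constant: the largest code has
$(1+o(1))\,q^{n-b+1}/((q-1)n)$ codewords.
\end{abstract}

\section{Introduction}\label{sec:1}

Levenshtein proved that the binary Varshamov--Tenengolts (VT) codes correct one
deletion and have asymptotically the largest possible size
\cite{Lev66}. Later he proved that they are perfect \cite{Lev92}.
Mori and Hagiwara \cite{MH} explained why these two properties come together.
They showed that an infinite family of perfect binary $t$-deletion codes, if there is one,
attains Levenshtein's upper bound $t!\,2^n/n^t$ asymptotically.
For $t\ge3$ unrestricted deletions, the smaller bound of
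Cullina and Kiyavash \cite{CK} excludes this conclusion.
Mori and Hagiwara also proposed to study other deletion channels,
and the first on their list is the burst deletion channel,
in which $b$ consecutive symbols are lost.

For a burst, the sphere-packing bound in the binary case is asymptotically
$2^{n-b+1}/n$. It is again due to Levenshtein, who attained it for $b=2$ in 1967
\cite{Lev67}. Over $q$ symbols the corresponding bound is
$q^{n-b+1}/((q-1)n)$; see \cite{WKYD} for bounds for any number of bursts.

For longer bursts, Cheng et al.\ \cite{Cheng} wrote a word as an array with $b$ rows
and obtained binary codes with about $b\log_2(n/b+1)$ redundant bits.
Schoeny et al.\ \cite{SWGY} reduced this to about
$\log_2 n+(b-1)\log_2\log_2 n+b-\log_2 b$.
For fixed $q$ and $b$, redundancy $\log_2 n+O_{q,b}(1)$ is now known
\cite{SLZG}; see also \cite{YG}.
These results do not determine the leading constant of the code size.
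To our knowledge, for a fixed alphabet and $b=o(n)$, that constant has been known only
when $q=2$ and $b\le2$. Even for $b=1$, the nonbinary codes of Tenengolts \cite{Ten}
miss the bound by the factor $q/(q-1)$.

This paper determines the constant for every fixed $q$, provided that
$b/(\log n)^4\to\infty$ and $b/n\to0$.
The sphere-packing bound is tight in this range.
For example, the least redundancy of a binary code is
$$
\log_2 n+b-1+o(1).
$$
No perfect code is assumed to exist. Instead we construct codes that are
perfect up to a vanishing fraction of the space.
Like VT codes, they are level sets of a checksum, and together they
contain almost every word.

The difficulty is that not even one extra check bit can be spent.
If the deleted symbols are known, a typical received word has about
$(1-1/q)n$ completions, because some neighboring positions of the burst give the same
completion. A checksum with $n$ possible values, one for each position, is therefore too
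expensive. The checksum has to skip the redundant positions, and these depend on the word.
Such a checksum is easy to define for a burst starting in one given column of the array,
but the checksums of neighboring columns disturb each other.
The main new step removes this disturbance at no cost.
The unwanted terms are put into an equation that is needed anyway
to recover a few of the deleted symbols.

Several ingredients are taken from earlier work.
The array description is from \cite{Cheng,SWGY}, and the column of the burst is found with
the checksum of \cite{Ten,Lev92}.
Refining an approximate location by a checksum with a small modulus follows \cite{SWGY}.
Losses from rounding to powers of two are avoided by the hypercube colorings of
\"Osterg{\aa}rd \cite{Ost}, which build on the codes of
Kabatyanskii and Panchenko \cite{KP}.

\section{Notation and Preliminaries}\label{sec:2}

Throughout, $q\ge2$ is fixed, $\Sigma:=\{0,1,\dots,q-1\}$ and $\theta:=1-1/q$.
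The cardinality of a set $X$ is written $\#X$.
Intervals such as $[p,p')$ consist of integers, and all sequences are indexed from $0$.
The unit vectors of $\F_2^m$ are $e_0,\dots,e_{m-1}$.
We write $f\sim g$ if $f/g\to1$.

Let $\bx=x_0x_1\cdots x_{n-1}\in\Sigma^n$ and $0\le p\le n-b$.
The word obtained by deleting $x_p,\dots,x_{p+b-1}$ is denoted by $\del_p(\bx)$.
The \textit{burst deletion sphere} of $\bx$ is
$$
\dS(\bx):=\{\del_p(\bx)\mid 0\le p\le n-b\},
$$
and $\dS(C):=\bigcup_{\bx\in C}\dS(\bx)$ for $C\subset\Sigma^n$.

A position $i\in[0,n-b)$ is called \textit{active} if $x_i\ne x_{i+b}$.
Let $\act(\bx)$ be the number of active positions.
For $p\le p'$, we have $\del_p(\bx)=\del_{p'}(\bx)$ exactly when $[p,p')$ contains
no active position. This gives the following formula.

\begin{fact}[\cite{Lev67,SWGY}]\label{fact:sphere}
$\#\dS(\bx)=1+\act(\bx)$.
\end{fact}

If $\bx$ is uniformly random, the differences $x_{i+b}-x_i \bmod q$ are independent and
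uniform. Hence the positions in $[0,n-b)$ are active independently, each with probability $\theta$.

\begin{definition}[$b$-burst deletion codes]
A set $C\subset\Sigma^n$ is a \textbf{$b$-burst deletion code} if the spheres
$\dS(\bx)$, $\bx\in C$, are pairwise disjoint.
The largest cardinality of such a code is denoted by $M_q(n,b)$.
\end{definition}

\begin{definition}[Asymptotically perfect codes]
A $b$-burst deletion code $C\subset\Sigma^n$ is \textbf{perfect} if
$\dS(C)=\Sigma^{n-b}$.
A sequence of $b$-burst deletion codes $C_n\subset\Sigma^n$, where $b$ may depend on $n$,
is \textbf{asymptotically perfect} if $\#\dS(C_n)\sim q^{n-b}$.
\end{definition}

\begin{example}
For $q=2$ and $b=1$, the $n+1$ level sets of $\sum_i(i+1)x_i \bmod (n+1)$
are the VT codes. They partition $\Sigma^n$ into perfect codes \cite{Lev92}.
\end{example}

The main result is an asymptotic counterpart of this example for long bursts.

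\begin{theorem}\label{thm:main}
Fix $q\ge2$, and let $b=b(n)$ satisfy $b/(\log n)^4\to\infty$ and $b/n\to0$.
Then all but $o(q^n)$ words of $\Sigma^n$ can be partitioned into at most
$(1+o(1))(q-1)q^{b-1}n$ sets, each of which is a $b$-burst deletion code.
If $C_n$ is a largest of these codes, then the sequence $C_n$ is asymptotically perfect and
$$
\#C_n\sim M_q(n,b)\sim\frac{q^{\,n-b+1}}{(q-1)\,n}.
$$
\end{theorem}

The codes are constructed in \S\ref{sec:4}, and the proof is completed in \S\ref{sec:5}.

Two known results are used in the construction.
Let $Z=(Z_0,\dots,Z_{L-1})$ be a sequence over a finite totally ordered set.
Put $\sigma_i(Z):=1$ if $1\le i\le L-1$ and $Z_{i-1}>Z_i$,
and $\sigma_i(Z):=0$ for every other integer $i$. Define
$$
\des Z:=\sum_i\sigma_i(Z),\qquad \maj Z:=\sum_i i\,\sigma_i(Z),
$$
and let $\inv Z$ be the number of pairs $i<j$ with $Z_i>Z_j$.
Tenengolts proved that fixing the sum of the entries modulo the alphabet size,
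and fixing $\maj Z$ modulo $L$, gives a single deletion code. We need this consequence.

\begin{fact}[\cite{Ten}]\label{fact:ten}
Let $Z$ and $Z'$ have length $L$, and let both be obtained from one sequence
by inserting the same entry. If $\maj Z\equiv\maj Z'\pmod L$, then $Z=Z'$.
In particular, if the entries of $Z$ are distinct, the two insertions have the same index.
\end{fact}

Let $\chi(m)$ be the least number of colors in a coloring of $\F_2^m$ in which
vectors at Hamming distance one or two have different colors.
For each $m$, fix such a coloring $c_m:\F_2^m\to[0,\chi(m))$.

\begin{fact}[\cite{Ost}]\label{fact:ost}
$\chi(m)\sim m$ as $m\to\infty$.
\end{fact}

\section{Lemmas}\label{sec:3}

The three lemmas of this section concern sequences only. Bursts do not appear in them.

\begin{lemma}\label{lem:block}
For each $m\ge2$ there is a map $\kappa_m$ from the set of all binary words to $[0,\chi(m))$
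whose value changes whenever a block of at least $1$ and at most $m-1$ consecutive bits is
complemented.
\end{lemma}

\begin{proof}
Read the indices of unit vectors modulo $m$ and set
$$
\kappa_m(z_0z_1\cdots):=c_m\Bigl(\sum_i z_i(e_i+e_{i+1})\Bigr).
$$
Complementing the bits in $[\alpha,\beta)$ adds $e_\alpha+e_\beta$ to the argument of $c_m$.
This vector has weight two if $0<\beta-\alpha<m$.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $Z$ have distinct entries, and let $Y$ be obtained by deleting $Z_k=s$. Then
$$
\inv Z\equiv\inv Y+\#\{i\mid Y_i<s\}+k\pmod 2.
$$
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the numbers of entries smaller than $s$ before and after
the index $k$. Then $\inv Z-\inv Y=(k-\alpha)+\beta\equiv k+\alpha+\beta \pmod 2$.
\end{proof}

Let $Z$ have length $L$ and let $0\le k\le L-2$.
We call $Y$ a \textit{merger of $Z$ at $k$} if $Y$ is obtained by replacing the
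two entries $Z_k,Z_{k+1}$ by one arbitrary entry.

\begin{lemma}\label{lem:merge}
Let $Y$ be a merger of $Z$ at $k$ and a merger of $Z'$ at $k'$, where $k\le k'$.
Assume that $\des Z\equiv\des Z'\pmod 6$.
\begin{enumerate}
\item $|\maj Z'-\maj Z|\le3(k'-k)+4$.
\item If $\maj Z=\maj Z'$, and no $r$ consecutive terms of
$\sigma_1(Z),\dots,\sigma_{L-1}(Z)$ are all equal, then $k'-k\le5r+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sigma_i(Y)=\sigma_i(Z)$ for $i<k$, and
$\sigma_i(Y)=\sigma_{i+1}(Z)$ for $i\ge k+2$. Hence
$$
\Delta:=\des Z-\des Y=\sum_{i=k}^{k+2}\sigma_i(Z)-\sum_{i=k}^{k+1}\sigma_i(Y)
$$
lies between $-2$ and $3$. Moreover,
$$
\maj Z-\maj Y=\Delta k+\sum_{i\ge k+2}\sigma_i(Y)+\delta,
$$
where $\delta:=\sigma_{k+1}(Z)+2\sigma_{k+2}(Z)-\sigma_{k+1}(Y)$ lies between $-1$ and $3$.
The same formulas hold for $Z'$, and the congruence modulo $6$ shows that $\Delta$ is
the same. By subtraction,
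\begin{equation}\label{eq:maj}
\maj Z'-\maj Z=\sum_{i=k+2}^{k'+1}\bigl(\Delta-\sigma_i(Y)\bigr)+\delta'-\delta,
\qquad|\delta'-\delta|\le4.
\end{equation}
Each term of the sum has absolute value at most $3$. This proves the first statement.

The terms are all non-negative if $\Delta\ge1$, and all non-positive if $\Delta\le0$.
So if the left side of (\ref{eq:maj}) vanishes, at most four terms are nonzero.
A zero term means $\sigma_{i+1}(Z)=\Delta$, and $i+1\le L-1$ holds except possibly for the last term.
Thus at most $r$ consecutive terms are zero.
The number $k'-k$ of terms is therefore at most $5r+4$.
\end{proof}

\section{Construction of the Codes}\label{sec:4}

In this section $n=bL$ with $L\ge2$.
We regard a word as an array with $b$ rows:
the position $kb+\rho$, where $0\le\rho<b$, lies in row $\rho$ and column $k$.
The map $\del_p$ deletes exactly one symbol from each row $\rho$,
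namely the symbol in column $\lceil(p-\rho)/b\rceil$.

\begin{lemma}\label{lem:rows}
Let $\del_p(\bx)=\del_{p'}(\bx')$ with $p\le p'$.
Then $\bx$ and $\bx'$ agree outside $[p,p'+b)$.
For any row whose sums modulo $q$ in $\bx$ and $\bx'$ are equal, the following hold.
\begin{enumerate}
\item The same symbol is deleted from this row in $\bx$ and in $\bx'$.
\item If $[p,p')$ contains no position of this row, the row is the same in $\bx$ and $\bx'$.
\item If $[p,p')$ contains exactly one position $i$ of this row, the row of $\bx'$
is obtained from that of $\bx$ by exchanging $x_i$ and $x_{i+b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The agreement outside $[p,p'+b)$ is immediate.
The deleted symbol is the difference of the row sums before and after the deletion.
So the two rows are obtained from one sequence by inserting the same symbol.
The two indices of insertion differ by the number of positions of the row in $[p,p')$.
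\end{proof}

The construction has positive integer parameters $r,\lambda,m,w$ and $H$.
Put $N:=q^\lambda$, and let $W$ be the least power of two with
$$
W\ge108\,(15r+17)\,\chi(3r)^2.
$$
We assume that
\begin{equation}\label{eq:par}
\lambda\le r,\qquad m\ge2,\qquad\chi(m)\le N,\qquad 2r\le w,\qquad
r\le\frac{b-6r}{HW}\le w.
\end{equation}
Let $G:=3+HW$ and define
$$
a_0:=0,\quad a_1:=2r,\quad a_2:=4r,\quad
a_{3+i}:=6r+\Bigl\lfloor\frac{i(b-6r)}{HW}\Bigr\rfloor\quad(0\le i\le HW).
$$
Then $a_G=b$, and $r\le a_{j+1}-a_j\le w$ for $0\le j<G$.

For $0\le a\le b-r$, the \textit{track at $a$} is the sequence of columns of the subarray
formed by the rows in $[a,a+r)$. Its entries lie in $\Sigma^r$, which we order lexicographically.
We say that $p$ \textit{cuts} this track if $a<(p\bmod b)<a+r$.
The effect of a burst on the rows gives two rules.
\begin{itemize}
\item[(T1)] If $p$ does not cut the track at $a$, then $\del_p$ deletes from it
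the entry of index $\lceil(p-a)/b\rceil$.
\item[(T2)] If $kb<p<(k+1)b$, then $\del_p$ replaces every track by a merger at $k$.
\end{itemize}

Let $A(\bx)$ be the track at $r$, and let $K_j(\bx)$ be the track at $a_j$ for $0\le j<G$.
The $\lambda$ rows in $[3r,3r+\lambda)$ are called the \textit{mask rows}.
Their symbols in column $k$, read as a number in base $q$, form an integer
$\mu_k(\bx)\in[0,N)$.
All these sets of rows are disjoint, and they appear in the order
$$
K_0,\quad A,\quad K_1,\quad\text{mask rows},\quad K_2,\quad K_3,\quad\dots,\quad K_{G-1}.
$$

\begin{definition}[Regular words]
A word $\bx\in\Sigma^n$ is \textbf{regular} if the following hold.
\begin{itemize}
\item[(R1)] Each of $A(\bx),K_0(\bx),\dots,K_{G-1}(\bx)$ has distinct entries.
\item[(R2)] No $r+1$ consecutive entries of $A(\bx)$ are strictly increasing or strictly decreasing.
\item[(R3)] Every interval of at most $w+r$ positions contains fewer than $m$ active positions.
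\end{itemize}
\end{definition}

The burst will be located in three stages.
The track $A$ gives its column, the tracks $K_j$ give an interval of about $w$ rows,
and a last checksum gives its place among the active positions of that interval.

For the second stage, define $d(\bx)\in\F_2^G$ by
$$
d_j(\bx):=\inv K_j(\bx)+\inv K_{j+1}(\bx)\bmod2\qquad(0\le j<G),
$$
where $K_G$ means $K_0$. For an integer $k$ and $0\le j<G$, define the open interval
$$
I_{k,j}:=(kb+a_j,\ kb+a_{j+1}+r).
$$

\begin{lemma}\label{lem:cell}
Let $\bx$ and $\bx'$ be regular words with the same sum modulo $q$ in every non-mask row,
and let $\del_p(\bx)=\del_{p'}(\bx')$. Then there are $k,j,k',j'$ such that
$$
p\in I_{k,j},\qquad p'\in I_{k',j'},\qquad d(\bx)+d(\bx')=e_j+e_{j'}.
$$
\end{lemma}

\begin{proof}
Put $\by:=\del_p(\bx)$, and let $s_i\in\Sigma^r$ consist of the symbols deleted from the rows of $K_i$.
By Lemma \ref{lem:rows}, $s_i$ is the same for $\bx$ and $\bx'$.
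Let $\gamma_i$ be $\inv K_i(\by)$ plus the number of entries of $K_i(\by)$ that are smaller than $s_i$.
We claim that there is an integer $\tilde p$ with $p-r<\tilde p\le p$ and
\begin{equation}\label{eq:inv}
\inv K_i(\bx)\equiv\gamma_i+\lceil(\tilde p-a_i)/b\rceil\pmod 2\qquad(0\le i<G).
\end{equation}
By (R1), (T1) and Lemma \ref{lem:inv}, the congruence holds with $\tilde p=p$
for every track $K_i$ that $p$ does not cut. At most one track is cut.
If $K_i$ is cut and its congruence fails, let $\tilde p$ be the largest integer below $p$
that is congruent to $a_i$ modulo $b$.
This lowers the $i$-th ceiling by one and leaves the other ceilings unchanged.
The claim follows.

Choose $k$ and $j$ with $kb+a_j<\tilde p\le kb+a_{j+1}$. Then $p\in I_{k,j}$.
The ceiling in (\ref{eq:inv}) is $k+1$ for $i\le j$, and is $k$ for $i>j$.
Hence, with $\gamma_G:=\gamma_0$,
$$
d(\bx)=(\gamma_i+\gamma_{i+1})_{0\le i<G}+e_j+e_{G-1}.
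$$
The vector of the $\gamma_i$ is the same for $\bx'$. Adding the two identities finishes the proof.
\end{proof}

For the third stage, let $S$ be a set of integers.
List the active positions $i\in S$ of $\bx$ in increasing order.
For each of them write $1$ if $x_i>x_{i+b}$, and $0$ if $x_i<x_{i+b}$.
The resulting binary word is denoted by $z(\bx,S)$.
It depends only on the symbols at the positions in $S\cup(S+b)$.

\begin{lemma}\label{lem:flip}
Let $\bx$ and $\bx'$ have the same sum modulo $q$ in every non-mask row,
and let $\del_p(\bx)=\del_{p'}(\bx')$ with $p\le p'$.
Let $S$ be the set of non-mask positions of an interval that contains $[p,p')$
and has at most $b$ elements.
Let $\nu\ge2$, and assume that $[p,p')$ contains fewer than $\nu$ active positions of $\bx$.
If
$$
\kappa_\nu(z(\bx,S))=\kappa_\nu(z(\bx',S)),
$$
then $\bx$ and $\bx'$ agree in all non-mask rows.
\end{lemma}

\begin{proof}
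The set $S$ contains at most one position of each row.
By Lemma \ref{lem:rows}, the non-mask rows of $\bx'$ are obtained from those of $\bx$
by exchanging $x_i$ and $x_{i+b}$ for every $i\in S\cap[p,p')$.
These exchanges preserve the set of active positions in $S$.
They complement a block of consecutive bits of $z(\bx,S)$,
with one bit for each active position in $S\cap[p,p')$.
By Lemma \ref{lem:block} the block is empty. So every exchange is between equal symbols.
\end{proof}

We use this lemma with two families of sets.
Let $S_k:=[kb+4r,(k+1)b+3r)$, which contains no mask position,
and let $S'_k$ be the set of non-mask positions in $[kb+2r,kb+5r)$.
For $\varepsilon\in\{0,1\}$, define
\begin{align*}
E_\varepsilon(\bx)&:=\sum_{\substack{-1\le k\le L-2\\ k\equiv\varepsilon\ (\mathrm{mod}\ 2)}}
\kappa_m(z(\bx,S_k))
+\sum_{\substack{0\le k\le L-1\\ k\equiv\varepsilon\ (\mathrm{mod}\ 2)}}\mu_k(\bx)\quad\bmod N,\\
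E'_\varepsilon(\bx)&:=\sum_{\substack{0\le k\le L-2\\ k\equiv\varepsilon\ (\mathrm{mod}\ 2)}}
\kappa_{3r}(z(\bx,S'_k))\quad\bmod\chi(3r).
\end{align*}
The pair $E_0,E_1$ carries out the step described in \S\ref{sec:1}.
Moving a burst inside $S_k$ disturbs only the terms with indices $k-1$, $k$ and $k+1$,
and the burst erases $\mu_{k+1}$.
So one of the two checksums isolates the term for $S_k$.
The other receives both unwanted terms and is used afterwards to recover $\mu_{k+1}$.
For this reason the mask rows will have no row sums of their own.

Bursts that start in the track $A$ or in the mask rows need additional information.
Consider the tuple
\begin{equation}\label{eq:psi}
\begin{split}
\bigl(\,&\des A(\bx)\bmod6,\quad\lfloor\maj A(\bx)/L\rfloor\bmod3,\quad
\des K_2(\bx)\bmod6,\\
&\maj K_2(\bx)\bmod(15r+17),\quad E'_0(\bx),\quad E'_1(\bx)\,\bigr).
\end{split}
\end{equation}
It takes at most $W$ values. Let $V$ be an $\F_2$-vector space with $W$ elements,
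and let $\psi(\bx)\in V$ be the image of (\ref{eq:psi}) under a fixed injection.
Note that $\psi(\bx)$ depends only on the non-mask rows in $[r,5r)$.

Fixing $\psi(\bx)$ would lose a factor $W$, so we add it to a checksum of the second stage instead.
Divide the indices $3,\dots,G-1$ into $H$ groups of size $W$, numbered $3,\dots,H+2$.
Let $g(j)$ be the number of the group that contains $j$,
and let $u$ map each group bijectively onto $V$.
For $j\in\{0,1,2\}$ put $g(j):=j$ and $u(j):=0$.

\begin{definition}[The checksum]
For $\bx\in\Sigma^n$, let $h(\bx):=(h_1(\bx),\dots,h_5(\bx))$, where
\begin{align*}
h_1(\bx)&:=\text{the sums modulo $q$ of the $b-\lambda$ non-mask rows},\\
h_2(\bx)&:=\maj A(\bx)\bmod L,\\
h_3(\bx)&:=c_{H+3}\Bigl(\sum_{0\le j<G}d_j(\bx)\,e_{g(j)}\Bigr),\\
h_4(\bx)&:=\psi(\bx)+\sum_{0\le j<G}d_j(\bx)\,u(j),\\
h_5(\bx)&:=(E_0(\bx),E_1(\bx)).
\end{align*}
\end{definition}

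The next statement is the non-asymptotic form of the construction.

\begin{theorem}\label{thm:finite}
Let $n=bL$ with $L\ge2$, and assume (\ref{eq:par}). Then $h$ takes at most
$$
q^b\,L\,\chi(H+3)\,W\,N
$$
values, and the regular words with any given value of $h$ form a $b$-burst deletion code.
\end{theorem}

\begin{proof}
The five components take at most $q^{b-\lambda}$, $L$, $\chi(H+3)$, $W$ and $N^2$ values.
Since $N=q^\lambda$, the first assertion follows.

Let $\bx,\bx'$ be regular, and suppose that $h(\bx)=h(\bx')$ and
$\del_p(\bx)=\del_{p'}(\bx')=\by$ with $p\le p'$. We have to show $\bx=\bx'$.
By the equality of $h_1$, Lemma \ref{lem:cell} applies. It gives
$p\in I_{k,j}$, $p'\in I_{k',j'}$ and $d(\bx)+d(\bx')=e_j+e_{j'}$.
The arguments of $c_{H+3}$ in $h_3(\bx)$ and $h_3(\bx')$ differ by $e_{g(j)}+e_{g(j')}$.
Hence the equalities of $h_3$ and $h_4$ give
\begin{equation}\label{eq:group}
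g(j)=g(j'),\qquad\psi(\bx)+\psi(\bx')=u(j)+u(j').
\end{equation}
In particular, either $j,j'\ge3$, or else $j=j'\le2$ and $\psi(\bx)=\psi(\bx')$.

\medskip\noindent
\textit{Step 1: $k=k'$.}
Suppose first that $j,j'\ge1$.
Then $kb+2r<p<(k+1)b+r$, so $p$ does not cut $A$.
By (T1), $A(\by)$ is obtained from $A(\bx)$ by deleting the entry of index $k+1$.
Likewise it is obtained from $A(\bx')$ by deleting the entry of index $k'+1$.
The two deleted entries are equal by Lemma \ref{lem:rows}.
Now the equality of $h_2$, Fact \ref{fact:ten} and (R1) give $k=k'$.

Suppose next that $j=j'=0$.
Then $kb<p<kb+3r$ and $k'b<p'<k'b+3r$, so $0\le k\le k'\le L-2$.
By (T2), each track of $\by$ is a merger of the corresponding track of $\bx$ at $k$,
and of that of $\bx'$ at $k'$.
The tuples (\ref{eq:psi}) of $\bx$ and $\bx'$ are equal, so
Lemma \ref{lem:merge} applies to both $A$ and $K_2$.

By $h_2$ and the second entry of (\ref{eq:psi}), the numbers $\maj A(\bx)$ and
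$\maj A(\bx')$ are congruent modulo $3L$.
By Lemma \ref{lem:merge}(1) they differ by at most $3L-2$, so they are equal.
Then (R1), (R2) and Lemma \ref{lem:merge}(2) give $k'-k\le5r+4$.
Applying Lemma \ref{lem:merge}(1) to $K_2$, we obtain
$$
|\maj K_2(\bx')-\maj K_2(\bx)|\le15r+16.
$$
By the fourth entry of (\ref{eq:psi}), this difference is zero.
Neither $p$ nor $p'$ cuts $K_2$, and the deleted entries have indices $k$ and $k'$.
These entries are equal by Lemma \ref{lem:rows}, so Fact \ref{fact:ten} and (R1) again give $k=k'$.

\medskip\noindent
\textit{Step 2: $j=j'$.}
Only the case $j,j'\ge3$ remains.
By Step 1, both $p$ and $p'$ lie in $(kb+6r,(k+1)b+r)$.
So $[p,p')$ contains no position of the rows in $[r,5r)$.
By Lemma \ref{lem:rows}, the non-mask rows among these agree in $\bx$ and $\bx'$.
Hence $\psi(\bx)=\psi(\bx')$, and (\ref{eq:group}) gives $u(j)=u(j')$.
As $j$ and $j'$ belong to the same group, they are equal.

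\medskip\noindent
\textit{Step 3: $\bx=\bx'$.}
We now know that $p,p'\in I_{k,j}$.

Suppose first that $j\ne1$. Put $\ell:=k$ if $j\ge2$, and $\ell:=k-1$ if $j=0$.
Then $-1\le\ell\le L-2$ and $p,p'\in S_\ell$.
By Lemma \ref{lem:rows}, the words agree outside
$$
J:=[\ell b+4r,\ (\ell+2)b+3r).
$$
All mask positions in $J$ belong to column $\ell+1$.
Furthermore, $J$ is disjoint from $S_i\cup(S_i+b)$ whenever $|i-\ell|\ge2$.
Let $\varepsilon:=\ell\bmod2$.
It follows that the terms of $E_\varepsilon(\bx)$ and $E_\varepsilon(\bx')$ agree,
except possibly for the term of $S_\ell$.
Since the two sums are equal modulo $N$ and $\chi(m)\le N$,
$$
\kappa_m(z(\bx,S_\ell))=\kappa_m(z(\bx',S_\ell)).
$$
We have $p'-p<w+r$, so $[p,p')$ contains fewer than $m$ active positions by (R3).
By Lemma \ref{lem:flip}, the words agree in all non-mask rows.
Now only $\mu_{\ell+1}$ can differ, and the equality of $E_{1-\varepsilon}$ shows that it does not.

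Suppose finally that $j=1$. Then $p,p'\in(kb+2r,kb+5r)$, so $0\le k\le L-2$ and $p'-p<3r$.
The words agree outside the columns $k$ and $k+1$.
Thus $z(\bx,S'_i)=z(\bx',S'_i)$ whenever $|i-k|\ge2$.
Since $\psi(\bx)=\psi(\bx')$, the values of $E'_{k\bmod2}$ agree, and hence
$$
\kappa_{3r}(z(\bx,S'_k))=\kappa_{3r}(z(\bx',S'_k)).
$$
By Lemma \ref{lem:flip}, the words agree in all non-mask rows.
Only $\mu_k$ and $\mu_{k+1}$ can differ.
One of them occurs in $E_0$ and the other in $E_1$, so the equality of $h_5$ gives $\bx=\bx'$.
\end{proof}

\section{Analysis of the Cardinality}\label{sec:5}

We first choose the parameters so that almost nothing is lost in Theorem \ref{thm:finite}.

\begin{lemma}\label{lem:par}
Let $n\to\infty$ and $b/(\log n)^4\to\infty$, where $n=bL$ and $L\ge2$.
For large $n$, the parameters can be chosen so that (\ref{eq:par}) holds,
all but $o(q^n)$ words are regular, and
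$$
q^b\,L\,\chi(H+3)\,W\,N\sim\theta\,q^b\,n.
$$
\end{lemma}

\begin{proof}
Put $r:=\lceil3\log_2n\rceil$. Then $W=O(r^3)$ by Fact \ref{fact:ost}, and $\sqrt b/r^2\to\infty$.
Let $N=q^\lambda$ be the largest power of $q$ not exceeding $\sqrt b/r$.
Then $\lambda\le r$ and $N/r\to\infty$.
Let $m$ be the largest integer with $\chi(m)\le N$, so that $m\sim N$ by Fact \ref{fact:ost}.
Finally, put
$$
\eta:=(r/N)^{1/3},\qquad
w:=\lfloor(1-\eta)m/\theta\rfloor-r,\qquad
H:=\lceil b/(wW)\rceil.
$$
Then $\eta\to0$, $w\sim N/\theta$ and $w/r\to\infty$.
Since $wW=O(r^2\sqrt b)=o(b)$, we have $H\to\infty$ and $HW\sim b/w$.
Also $HW\ge b/w$. Therefore (\ref{eq:par}) holds for large $n$, and
$$
L\,\chi(H+3)\,W\,N\sim L\,HW\,N\sim\frac{Lb\,N}{w}\sim\theta n.
$$

Now take $\bx\in\Sigma^n$ uniformly at random.
There are $G+1\le b$ tracks in (R1), so it fails with probability at most
$bL^2q^{-r}\le1/n$.
Given (R1), all relative orders of the entries of $A(\bx)$ are equally likely.
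Hence (R2) fails with conditional probability at most $2L/(r+1)!=o(1)$.

For (R3), it is enough to consider at most $n$ intervals of $w+r$ integers.
In each of them, the number of active positions is binomial with mean at most
$\theta(w+r)\le(1-\eta)m$.
By Hoeffding's inequality \cite{Hoe}, it reaches $m$ with probability at most
$$
\exp\Bigl(-\frac{2\eta^2m^2}{w+r}\Bigr)\le\exp(-\eta^2m),
$$
where we used $w+r\le m/\theta\le2m$.
Since $\eta^2m\sim r(N/r)^{1/3}$, this probability is $o(1/n)$.
\end{proof}

Conversely, the following is the sphere-packing bound, with a term for the uncovered words.
The weights in its proof are those of \cite{KK,SWGY}.

\begin{lemma}\label{lem:upper}
Let $n\ge2b$, let $C\subset\Sigma^n$ be a $b$-burst deletion code,
and put $U:=\Sigma^{n-b}\setminus\dS(C)$. Then
$$
\#C+\frac{\#U}{n}\le\frac{q^{n-b}}{\theta\,(n-2b+1)}.
$$
\end{lemma}

\begin{proof}
Give $\by\in\Sigma^{n-b}$ the weight $1/(1+\act(\by))$, which is at least $1/n$.
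The number $\act(\bx)$ counts the unequal adjacent pairs in the rows of $\bx$,
and deleting one symbol from each row cannot increase it.
Thus $\act(\by)\le\act(\bx)$ for $\by\in\dS(\bx)$.
By Fact \ref{fact:sphere}, every sphere has weight at least $1$.
So $\#C+\#U/n$ is at most the total weight. With $\nu:=n-2b$, the total weight is
$$
q^{n-b}\sum_{i=0}^{\nu}\binom{\nu}{i}\frac{\theta^i(1-\theta)^{\nu-i}}{i+1}
=q^{n-b}\,\frac{1-(1-\theta)^{\nu+1}}{\theta(\nu+1)},
$$
and the statement follows.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $n':=b\lceil n/b\rceil$. Since $b=o(n)$, we have $n'\sim n$.
By Theorem \ref{thm:finite} and Lemma \ref{lem:par},
all but $o(q^{n'})$ words of length $n'$ are regular,
and the regular words are partitioned into at most $(1+o(1))\theta q^bn$ codes.

By averaging, there is a word $\mathbf v\in\Sigma^{n'-n}$ such that $\bx\mathbf v$ is
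regular for all but $o(q^n)$ words $\bx\in\Sigma^n$.
Partition these words $\bx$ according to $h(\bx\mathbf v)$.
If $\del_p(\bx)=\del_{p'}(\bx')$, then $\del_p(\bx\mathbf v)=\del_{p'}(\bx'\mathbf v)$.
Hence each part is a $b$-burst deletion code. As $\theta q^b=(q-1)q^{b-1}$,
this proves the first assertion.

A largest part $C_n$ satisfies
$$
(1-o(1))\frac{q^{n-b}}{\theta n}\le\#C_n\le M_q(n,b)\le(1+o(1))\frac{q^{n-b}}{\theta n},
$$
where the last inequality follows from Lemma \ref{lem:upper}.
This is the stated asymptotic formula.
Applying Lemma \ref{lem:upper} to $C_n$ now gives $\#U=o(q^{n-b})$.
Thus the sequence $C_n$ is asymptotically perfect.
\end{proof}

\section{Conclusion and Remarks}\label{sec:6}

This paper treated one burst of exactly $b$ deletions over a fixed alphabet,
with $b/(\log n)^4\to\infty$ and $b/n\to0$.
Theorem \ref{thm:finite} gave the codes, and Theorem \ref{thm:main} showed that
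the largest of them are asymptotically perfect and attain Levenshtein's bound.
We close with three remarks.

\begin{remark}
The conclusion holds for almost all codes in the partition, not only for the largest.
Each code has at most $(1+o(1))q^{n-b}/(\theta n)$ words by Lemma \ref{lem:upper},
and the average size is asymptotically the same.
So all but a vanishing fraction of the codes have asymptotically optimal size.
By Lemma \ref{lem:upper} again, these codes are asymptotically perfect.
\end{remark}

\begin{remark}
A code of Theorem \ref{thm:finite} can be decoded with at most $nN$ membership tests,
and $N\le\sqrt b$ for the parameters of Lemma \ref{lem:par}.
The row sums give the deleted symbols of the non-mask rows.
It remains to try each position of the burst and each value of the $\lambda$ deleted mask symbols.
\end{remark}

\begin{remark}
The exponent $4$ in the assumption on $b$ has not been optimized.
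However, (R1) requires $q^r\ge n/b$, so this construction cannot reach bursts of
length $o(\log n)$.
The asymptotic value of $M_2(n,b)$ for fixed $b\ge3$ is not determined here,
and neither is the existence of exactly perfect codes in our range.
It would also be interesting to obtain the exact constant for bursts of length at most $b$,
and for several bursts.
\end{remark}

\end{document}
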